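# Red-Blue Median and its Generalizations: From Minor-Free Graphs to Constant Treewidth at a Loss of $1+\epsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the red-blue median problem and, more generally, prize-collecting median problems with an arbitrary constraint on the set of open facilities.

We show that, for any fixed excluded minor and any fixed $\epsilon>0$, an instance on a minor-free graph can be turned in randomized polynomial time into an instance on a graph of *constant* treewidth. The new instance has the same facilities and new weighted clients with penalties. No set of facilities becomes cheaper, and the expected cost of each set grows by a factor of at most $1+\epsilon$. In contrast, embeddings that preserve distances need treewidth $\Omega(\log n)$ even for planar graphs. The result also holds for metrics of fixed doubling dimension, for any fixed power of the distances, and for a fixed number of client groups at once.

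As a consequence, we obtain efficient randomized approximation schemes in these metrics, with no budget violation, for red-blue median with any fixed number of colors, for knapsack-median, and for facility location with non-uniform opening costs.

**Keywords** facility location · red-blue median · prize-collecting · minor-free graphs · treewidth

## 1 Introduction

The problems studied in this paper share the following input. Facilities $\mathcal F$ and clients $\mathcal C$ are located at points of a finite metric space $(V,d)$. Each client $j$ has a weight $w_j>0$ and a penalty $p_j\in(0,\infty]$. For a fixed integer exponent $q\ge1$, a nonempty set $S\subseteq\mathcal F$ of open facilities costs
$$\mathbf{cost}(S)=\sum_{j\in\mathcal C}w_j\min\{d(j,S),p_j\}^q .$$
With infinite penalties, $q=1$ gives the median objective and $q=2$ the $k$-means objective. Finite penalties give the *prize-collecting* versions. The problems differ in which sets $S$ are allowed:

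– in *red-blue median*, at most $k_r$ red and at most $k_b$ blue facilities;

– in *knapsack-median*, facilities of total weight at most $W$;

– in *matroid median*, an independent set of a given matroid.

Hajiaghayi, Khandekar and Kortsarz [25] introduced red-blue median for network design problems in which budgets must not be exceeded. For knapsack-median they proposed to solve the problem on trees and then apply a probabilistic tree embedding [18]. The appeal of this route is that the embedding does not depend on the constraint. Its drawback is a loss of $\Theta(\log n)$, even on planar graphs. Embedding into graphs of constant treewidth also has unbounded distortion [5].

We show that on minor-free graphs this loss disappears if we preserve the cost of each solution and allow the distances and the clients to change.

### 1.1 Related results

In general metrics, the best published ratios we know of are $5+\epsilon$ for red-blue median [22], $6.387+\epsilon$ for knapsack-median [24], and $7.081$ for matroid median [28]. For $k$-median there is a $(2+\epsilon)$-approximation [10], and a recent preprint announces the optimal ratio $1+2/e+\epsilon$ [30].

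*Approximation schemes.* Local search is a polynomial-time approximation scheme (PTAS) for $k$-median and $k$-means in minor-free graphs [11] and in doubling metrics [21]. It is not a PTAS for red-blue median even on trees (see Section 4). For planar graphs, Cohen-Addad, Pilipczuk and Pilipczuk gave a PTAS for facility location with non-uniform opening costs, with running time $n^{2^{O(\epsilon^{-2}\log(1/\epsilon))}}$ [13]. They also gave schemes with running time $f(\epsilon)n^{O(1)}$ for uniform costs and for $k$-median with $(1+\epsilon)k$ facilities [14]. Cohen-Addad, Feldmann and Saulpic [8] gave near-linear time schemes for several of these objectives in doubling metrics. We know of no published PTAS for red-blue median or knapsack-median on planar graphs, or for non-uniform facility location on all minor-free graphs.

*Embedding based approaches.* Minor-free metrics embed with expected distortion $1+\epsilon$ into graphs of polylogarithmic treewidth [12]; see also [6]. Le [29] recently obtained treewidth $O(\log n/\epsilon)$, and the logarithm is necessary by a result of Carroll and Goel [5]. Dynamic programs for median problems store a distance for each vertex of a bag, so logarithmic treewidth does not by itself give polynomial time. Embeddings with additive error at a single scale were studied in [20,9].

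### 1.2 Our results

Call a metric *$h$-simple* if it is the shortest-path metric of a given connected $K_h$-minor-free graph with positive edge lengths, or if it has doubling dimension at most $h$. We allow the clients to be divided into groups $\mathcal C_1,\dots,\mathcal C_\ell$, and write $\mathbf{cost}_t(S)$ for the cost of group $t$. All numbers are rationals written in binary. Our main result is proved in Section 2.

**Theorem 1** *Fix positive integers $h,q,\ell$ and $\epsilon>0$. There are a constant $\tau$ and a randomized algorithm with the following property. Given an instance on an $h$-simple metric, it builds a* host *instance on a graph of treewidth at most $\tau$, with the same facilities, exponent and number of groups. For every group $t$ and every nonempty $S\subseteq\mathcal F$, the host cost $\mathbf{cost}'_t$ satisfies*
$$\mathbf{cost}_t(S)\le\mathbf{cost}'_t(S)\ \text{ always},\qquad \mathbb E[\mathbf{cost}'_t(S)]\le(1+\epsilon)\,\mathbf{cost}_t(S).$$
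*The running time is polynomial, with a degree that does not depend on $\epsilon$.*

The host has its own weighted clients, and their penalties are finite even if those of the input are not. It is built without looking at the constraint.

**Corollary 1** *In the setting of Theorem 1, take any family of nonempty feasible sets and any opening cost function $f\ge0$. An $\alpha$-approximate minimizer of $f+\mathbf{cost}'$ over the family is, in expectation, a $(1+\epsilon)\alpha$-approximate minimizer of $f+\mathbf{cost}$.*

Indeed, if $S$ is the output and $O$ is optimal, then $f(S)+\mathbf{cost}(S)\le\alpha(f(O)+\mathbf{cost}'(O))$. Graphs of bounded treewidth exclude a minor. So for weighted clients with penalties, and for any class of constraints, the following are equivalent: randomized $(\alpha+\epsilon)$-approximations exist for all $\epsilon$ on every minor-free class, and they exist on every class of bounded treewidth.

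For our algorithmic application, consider the following *budgeted service problem*. Each facility has a list of *modes*. A mode specifies the groups that the facility serves, a vector in $\{0,1\}^T$, a nonnegative weight and a nonnegative fee. We choose one mode per facility so that

– the set $S_t$ of facilities serving group $t$ is nonempty for each $t$;

– each coordinate of the sum of the vectors lies between given bounds;

– the total weight is at most $W$.

We minimize the total fee plus either $\sum_t\mathbf{cost}_t(S_t)$ or $\max_t\mathbf{cost}_t(S_t)$. The next theorem is proved in Section 3.

**Theorem 2** *Fix $h,q,\ell,T$ and $\epsilon>0$. Given a feasible budgeted service instance on an $h$-simple metric, a randomized algorithm returns a feasible solution that is within $1+\epsilon$ of optimal with probability at least $1/2$. The running time is polynomial, with a degree that does not depend on $\epsilon$.*

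With one group and the two modes "open" and "closed", this covers red-blue median with any fixed number of colors, knapsack-median, non-uniform facility location, and their combinations. With a fixed number of groups, it covers min-max fair clustering and data placement [3] with a fixed number of objects.

### 1.3 An overview of our techniques

The logarithm in an embedding has a simple source. A random partition of diameter $\Delta$ separates a client from a facility at distance $x$ with probability about $x/\Delta$, and the detour costs about $\Delta$. Every scale above $x$ thus adds about $x$.

We avoid this by letting different clients represent a client at different scales. At each scale we choose well separated *pivots*, and we modify the partitions so that the ball around a pivot is never cut. The pivots come from a weighted version of the procedure of Ailon, Charikar and Newman [2]. It has the property that the expected weight received by a client equals that client's own weight. A cost that arises only when a pivot's ball has no open facility can therefore be charged to the pivot's true cost. This holds for every $S$.

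We group the scales into *levels* of constant length, with a random offset. Each level becomes a collection of blocks of constant treewidth, and the blocks are glued at single vertices. Every client gets a copy in each level that matters to it. Two further steps make the result an ordinary prize-collecting instance. First, we shrink lower levels relative to higher ones, so that different copies do not pay for the same distance. Second, a client near the boundary of a block has its penalty lowered and gets *spare copies* at nearby pivots. We show that the total expected weight of the spare copies in a level is small, however long the level is.

Several ingredients have earlier sources. Moving clients to separated representatives goes back to [7]. Moving badly cut clients appears in [8], where they move to a precomputed approximate solution. Shifting over distance scales appears in [13]. Preserving short distances after Baker-type deletions, as in our Lemma 1(b), is related to [17].

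### 1.4 Future work

Our bound on $\tau$ is very large, and it would be interesting to make it polynomial in $1/\epsilon$. We do not improve any ratio for general metrics, or for an unbounded number of colors. By Corollary 1, progress on matroid median in minor-free graphs only requires progress on its prize-collecting version in bounded treewidth.

## 2 Proof of Theorem 1

We may assume that $|V|\ge2$ and $\epsilon\le1$. After scaling, all nonzero distances and all penalties are at least $1$. We identify clients and facilities with their locations when measuring distances. The closed ball of radius $r$ around $v$ is $B(v,r)$. A partition *splits* a set if the set meets at least two parts.

**Roadmap.** Section 2.1 treats a single scale and is the only place where we use that the metric is $h$-simple. Sections 2.2–2.4 construct the pivots, the host graph and the host clients. They also define a slightly idealized host cost $g_t$ and show that $g_t\ge\mathbf{cost}_t$. Section 2.5 bounds the expectation of $g_t$ and realizes it in the host.

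### 2.1 A single scale

We use two known results about $K_h$-minor-free graphs.

**Fact 1** ([27]; see [1]) *There is $\beta=\beta(h)$ such that, for any positive edge lengths and any $\Delta>0$, one can sample in polynomial time a partition of the vertices into sets of diameter at most $\Delta$, measured in the whole graph, that splits each ball of radius $x$ with probability at most $\beta x/\Delta$.*

**Fact 2** ([16,15]) *For every integer $a\ge2$, the edges can be partitioned in polynomial time into $a$ classes so that deleting any one class leaves treewidth $O_h(a)$.*

**Lemma 1** *There are an integer $\beta\ge1$ and a function $\tau_0\geq 1$, depending only on $h$, such that the following can be sampled in an $h$-simple metric for every $\Delta>0$ and every fixed integer $M\ge1$.*

(a) *A partition of $V$ into sets of diameter at most $\Delta$ that splits each $U\subseteq V$ with probability at most $\beta\operatorname{diam}(U)/\Delta$.*

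(b) *A graph $H$ with $V\subseteq V(H)$ and treewidth at most $\tau_0(M)$, whose edge lengths are positive multiples of $\Delta$, such that $d_H\ge d$ on $V$ and*
$$\Pr[d_H(u,v)>d(u,v)+4\Delta]\le1/M\qquad\text{whenever }d(u,v)\le M\Delta .$$

*The running time is polynomial, with a degree that does not depend on $M$.*

*Proof* For minor-free graphs, (a) follows from Fact 1. For doubling metrics we use the standard construction (cf. [23]). Take an ordered $\Delta/4$-net and a uniform radius in $[\Delta/4,\Delta/2]$. Assign each point to the first net point within that radius. If $\operatorname{diam}(U)\le\Delta$, only $2^{O(h)}$ net points can reach $U$. The ball of each splits $U$ with probability at most $4\operatorname{diam}(U)/\Delta$.

For (b), the graph $H$ consists of $V$ and new vertices called *hubs*, each placed at a point of $V$. Every edge joins a point of $V$ to a hub. Its length is their distance rounded up to a positive multiple of $\Delta$. Thus $d_H\ge d$. It suffices to show that, with probability at least $1-1/M$, the points $u$ and $v$ share a hub $y$ with $d(u,y)+d(y,v)\le d(u,v)+2\Delta$.

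In a doubling metric, apply (a) with diameter $\beta M^2\Delta$. Place hubs on a $\Delta$-net of each part, and join them to all points of that part. Each part has a bounded number of hubs, which bounds the treewidth. With probability at least $1-1/M$, the points $u,v$ lie in one part, and a hub within $\Delta$ of $u$ works.

In a minor-free graph, apply (a) with diameter $\Delta$ and break each part into connected *clusters*. This cuts no further edge. Contracting the clusters gives a $K_h$-minor-free graph. Apply Fact 2 to it with $a=2\beta M^2$, and delete a uniformly random class. Compute a tree decomposition of width $\omega=O_h(a)$ of what remains [4], and turn each bag into a clique. The resulting graph $Q$ is chordal. So its vertices can be ordered such that the earlier neighbors of each vertex form a clique of size at most $\omega$.

Let $R(X)$ be the set of clusters reachable from $X$ by at most $a$ steps, each to an earlier neighbor. Then $|R(X)|\le(\omega+1)^a$. Place one hub in each cluster, and join every point of $X$ to the hubs of $R(X)$.

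To bound the treewidth, replace each cluster $X$ in each bag by the hubs of $R(X)$. For every $Y$, the set $\{X:Y\in R(X)\}$ is connected in $Q$, so the bags containing the hub of $Y$ form a subtree. For each point $u\in X$, attach a leaf bag consisting of $u$ and the hubs of $R(X)$ to a bag that contained $X$. The width is at most $(\omega+1)^{a+1}$.

Now fix a shortest $u$–$v$ path. In expectation, at most $\beta M$ of its edges join different clusters. The probability that more than $a$ do is at most $1/(2M)$, and so is the probability that one of them is deleted. If neither happens, $Q$ contains a path of at most $a$ edges between the clusters of $u$ and $v$, using only clusters met by the shortest path.

Let $Y$ be the earliest cluster on this path. On each side of $Y$, repeatedly bypass an interior vertex that is later than both its neighbors; those neighbors are adjacent in $Q$. Each side ends up descending to $Y$. So the hub of $Y$ is adjacent to both $u$ and $v$, and it lies within $\Delta$ of the shortest path. □

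### 2.2 The pivots

Let $c=5^{\ell+1}$.

**Lemma 2** *Given $\mathcal J\subseteq\mathcal C$ and $r>0$, one can sample maps $\pi:\mathcal J\to\mathcal J$ and $\psi:V\to V$ with the following properties. The clients in the image of $\pi$ are called* pivots.

1. *$\pi$ preserves groups, and both maps move every point by at most $cr$.*
2. *For every $v\in\mathcal J$, we have $\sum_{j\in\mathcal J}w_j\Pr[\pi(j)=v]=w_v$.*
3. *For every pivot $v$, the map $\psi$ is constant on $B(v,3r)$.*
4. *For every $U\subseteq V$, we have $\mathbb E[\operatorname{diam}\psi(U)\mid\pi]\le c\operatorname{diam}(U)$.*

*Proof* Let $\rho_t=3^tr$. While $\mathcal J\cap\mathcal C_t$ has unassigned clients, choose one of them, $v$, with probability proportional to its weight. Set $\pi(j)=v$ for all unassigned $j\in\mathcal J\cap\mathcal C_t$ within distance $5\rho_t$ of $v$. The pivots of group $t$ are then more than $5\rho_t$ apart.

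Next draw one uniform radius from $[\rho_t,2\rho_t]$. Let $\psi^t$ send each point within this radius of a group-$t$ pivot to that pivot, and fix all other points. Put $\psi=\psi^\ell\circ\cdots\circ\psi^1$. Item 1 is immediate.

For item 2, let $j\ne v$ be clients of group $t$ within distance $5\rho_t$. One can be assigned to the other only in a round that starts with both unassigned. In such a round, the probabilities of $\pi(j)=v$ and of $\pi(v)=j$ are in the ratio $w_v:w_j$. Hence
$$w_j\Pr[\pi(j)=v]=w_v\Pr[\pi(v)=j].$$
This identity is trivial for all other pairs. Summing over $j$ gives item 2.

For item 3, the maps before $\psi^t$ move a point by at most $2\sum_{s<t}\rho_s=\rho_t-3r$. So for a group-$t$ pivot $v$, they carry $B(v,3r)$ into $B(v,\rho_t)$, which $\psi^t$ sends to $v$.

For item 4, it suffices to show that each $\psi^t$ multiplies the expected diameter by at most $5$. Let $x=\operatorname{diam}(U)$. If $x\ge\rho_t$, the new diameter is at most $x+4\rho_t\le5x$. Otherwise at most one group-$t$ pivot is within $2\rho_t$ of $U$. Its ball splits $U$ with probability at most $x/\rho_t$. Only then can the diameter grow, and it grows by at most $2\rho_t$. □

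### 2.3 The blocks

Put $\sigma=2c$. We choose the remaining constants in the following order:

– an integer $m\ge2$ such that $\eta:=12\beta c\,\sigma^{-m}$ satisfies $2^{q+1}\sigma^{2q}\eta\le\epsilon$;

– a number $A$ such that $(x+11y)^q+y^q\le(1+\epsilon)x^q+Ay^q$ for all $x,y\ge0$;

– an integer $N>m$ with $N\ge2\sigma^{mq}(A+4+3^q)/\epsilon$;

– $M=(3\sigma^N)^q$.

The procedure in Figure 1 makes all the random choices. Each call in it uses fresh randomness.

> 0. Draw $\theta$ uniformly from $\{1,\dots,N\}$. For $i\ge0$, put
> $$\kappa_i=iN-\theta,\quad \Delta_i=\sigma^{\kappa_i},\quad r_i=\sigma^{\kappa_i-m},\quad k_i^*=\kappa_{i+1}-m,\quad K_i=\{\kappa_i,\dots,k_i^*\}.$$
> Let $L$ be least with $\Delta_L\ge\operatorname{diam}(V)$, and let $\Psi_0$ be the identity on $V$. Do steps 1–4 for $i=0,\dots,L-1$.
> 1. For each $k\in K_i$, apply Lemma 2 with $r=\sigma^k$ and $\mathcal J=\{j:p_j>\sigma^k\}$ to get $\pi_k$ and $\psi_k$.
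> 2. Apply Lemma 1(a) with diameter $\Delta_{i+1}/2$. Let $\chi_i$ send each point to a fixed member of its part.
> 3. Put $\Psi_{i+1}=\chi_i\circ\psi_{k_i^*}\circ\cdots\circ\psi_{\kappa_i}\circ\Psi_i$.
> 4. Apply Lemma 1(b) with $\Delta_i$ and $M$ to get a graph $H_i$.

Fig. 1: A procedure to compute the levels

An *$i$-piece* is a nonempty set of the form $\Psi_i^{-1}(y)$, and $y$ is its *center*. The $0$-pieces are single points, and each $(i+1)$-piece is a union of $i$-pieces.

**Lemma 3** *The following hold for $0\le i<L$ and $k\in K_i$. Item 1 also holds for $i=L$.*

1. *Every point is within $\Delta_i$ of the center of its $i$-piece.*
2. *If $v$ is a pivot of $\pi_k$, then $B(v,2\sigma^k)$ lies in one $(i+1)$-piece.*
3. *Condition on $\theta$ and on all the maps $\pi_{k'}$. For any point $v$, the $(i+1)$-pieces split $B(v,2\sigma^k)$ with probability at most $\eta\,2^{k-k_i^*}$.*

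*Proof* By induction, a point has moved by at most $\sigma^k$ just before $\psi_k$ is applied, because $\sigma^k+c\sigma^k\le\sigma^{k+1}$. Just before $\chi_i$ it has moved by at most $\sigma^{k_i^*+1}\le\Delta_{i+1}/2$, and after $\chi_i$ by at most $\Delta_{i+1}$. This proves item 1.

Just before $\psi_k$, the image of $B(v,2\sigma^k)$ therefore lies in $B(v,3\sigma^k)$. Item 2 follows from Lemma 2(3).

This image has diameter at most $6\sigma^k$. By Lemma 2(4), its expected diameter just before $\chi_i$ is at most
$$6\sigma^kc^{k_i^*-k+1}=6c\,r_{i+1}2^{k-k_i^*}.$$
Multiplying by $2\beta/\Delta_{i+1}$ gives item 3. □

**Definition 1 (blocks and cores)** The host graph has a vertex $z_Y$ for each $i$-piece $Y$, for $0\le i\le L$. We identify the vertices of the $0$-pieces with $V$, and the facilities stay at their points. For each $(i+1)$-piece $X$, we add

– a fresh copy of $H_i$;

– for each $i$-piece $Y\subseteq X$, an edge of length $2\Delta_i$ from $z_Y$ to the copy of the center of $Y$;

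– for each $i$-piece $Y\subseteq X$, an edge of length $3\Delta_{i+1}$ from $z_Y$ to $z_X$.

This is the *block* of $X$, and its edges have *level* $i$. The block without $z_X$ is its *core*.

A core is a copy of $H_i$ with pendant vertices, so a block has treewidth at most $\tau:=\tau_0(M)+1$. Blocks are glued at single vertices along a forest. We join the vertices of the $L$-pieces by a path with arbitrary positive lengths. The host graph then has treewidth at most $\tau$.

From now on fix a nonempty $S\subseteq\mathcal F$. For a client $j$, let $s_j$ be a nearest facility of $S$, and put $d_j=d(j,s_j)$ and $x_j=\min\{d_j,p_j\}$.

**Definition 2 (base and level distance)** A client $v$ is *active* at level $i$ if $p_v>r_i$. Its *base* is $b_i(v)=\pi_{k_{i-1}^*}(v)$ for $i\ge1$, and $b_0(v)=v$. Let $Y$ be the $i$-piece containing $b_i(v)$. The *level distance* $D_i(v)$ is the distance, inside the core containing $z_Y$, from $z_Y$ to the nearest $z_{Y'}$ such that $Y'$ meets $S$. It is $\infty$ if no such vertex is reachable.

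The base is well defined because $\sigma^{k_{i-1}^*}=r_i$. Note that $d(v,b_i(v))\le cr_i\le\Delta_i$.

**Lemma 4** *Let $v$ be active at level $i<L$.*

1. *If $d_v>3\Delta_i$, then $D_i(v)\ge d_v$.*
2. *If $d(b_i(v),S)\le r_i$, then $D_i(v)=0$.*
3. *Fix all random choices except $H_i$. If $b_i(v)$ and $s_v$ lie in one $(i+1)$-piece, then for $0\le u\le3\Delta_{i+1}$,*
$$\mathbb E\big[\min\{D_i(v),u\}^q\big]\le(1+\epsilon)\min\{d_v,u\}^q+A\Delta_i^q .$$

*Proof* Let $Y$ be the $i$-piece of $b_i(v)$, and let $y$ be its center. Then $d(v,y)\le2\Delta_i$.

If $d_v>3\Delta_i$, then $Y$ does not meet $S$. Every $i$-piece that meets $S$ has its center at distance at least $d_v-3\Delta_i$ from $y$. The two pendant edges add $4\Delta_i$, which proves item 1.

For $i\ge1$, item 2 follows from Lemma 3(2). For $i=0$, it holds because $r_0<1$.

For item 3, let $y'$ be the center of the $i$-piece of $s_v$. Then $d(y,y')\le d_v+3\Delta_i$. Also $d(y,y')\le2\Delta_{i+1}+2\Delta_i\le M\Delta_i$. By Lemma 1(b), we have $D_i(v)\le d_v+11\Delta_i$ except with probability at most $1/M$. The exception contributes at most $(3\Delta_{i+1})^q/M=\Delta_i^q$. The choice of $A$ completes the proof. □

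### 2.4 The copies

A *copy* at level $i$ is a triple $(v,w,u)$, where $v$ is a client active at level $i$, $w$ is a weight, and $u\le3\Delta_{i+1}$ is a penalty. Its *unit cost* is $\min\{D_i(v),u\}^q$, and its cost is $w$ times that.

Say that a client $j$ is *cut at* $k\in K_i$ if $p_j>\sigma^k$ and the $(i+1)$-pieces split $B(j,2\sigma^k)$. For each $i<L$, every client $j$ active at level $i$ creates the following copies in its own group.

– One *main copy* $(j,w_j,u)$. If $j$ is cut at some $k\in K_i$ and $k_0$ is the least such $k$, then $u=\min\{p_j,\sigma^{k_0+1}\}$. Otherwise $u=\min\{p_j,3\Delta_{i+1}\}$.

– For each $k\in K_i$ at which $j$ is cut, one *spare copy* $(\pi_k(j),2^qw_j,u)$. Here $u=\sigma^{k+2}$ if $k<k_i^*$, and $u=3\Delta_{i+1}$ if $k=k_i^*$.

The copies depend neither on $S$ nor on the graphs $H_i$. Let $g_t(S)$ be the total cost of the copies in group $t$.

**Lemma 5** *We always have $g_t(S)\ge\mathbf{cost}_t(S)$.*

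*Proof* We show that each client $j$ with $x_j>0$ creates a copy of cost at least $w_jx_j^q$. Since $3\Delta_0<1\le x_j\le\Delta_L$, there is $i<L$ with $3\Delta_i<x_j\le3\Delta_{i+1}$. Then $j$ is active at level $i$, and $D_i(j)\ge d_j$ by Lemma 4(1). If the penalty of the main copy is at least $x_j$, we are done.

Otherwise $k_0$ exists and $x_j>\sigma^{k_0+1}$. Let $k$ be the largest element of $K_i$ with $\sigma^{k+1}<x_j$. Then $k\ge k_0$, so $j$ is cut at $k$. The corresponding spare copy has penalty at least $x_j$. Its client $v=\pi_k(j)$ satisfies
$$d_v\ge d_j-c\sigma^k\ge x_j/2>\sigma\Delta_i/2>3\Delta_i .$$
By Lemma 4(1), this copy costs at least $2^qw_j(x_j/2)^q=w_jx_j^q$. □

### 2.5 Putting everything together

**Intuition.** A client should pay $x_j^q$ once, at the level with $r_i<x_j\le r_{i+1}$. At lower levels it pays at most its penalties there. At higher levels it pays only when its base has no open facility within $r_i$, and Lemma 2(2) charges this to the base. The resulting errors have the form $O(\Delta_i^q)$ for a client with $x_j>r_i$. The random offset $\theta$ makes such errors small on average.

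For $v$ active at level $i$, let $Z_i(v)$ be the indicator of $d(b_i(v),S)>r_i$, and put
$$
\Phi_i(v)=\begin{cases}(3\Delta_{i+1})^q&\text{if }x_v>r_{i+1},\\[2pt] Z_i(v)\big((1+2\epsilon)x_v^q+(A+1)\Delta_i^q\big)&\text{otherwise.}\end{cases}
$$
Given $\theta$, this depends only on the map $b_i$. By Lemma 4(2), a level-$i$ copy with client $v$ costs nothing when $Z_i(v)=0$.

**Lemma 6** *Given $\theta$, the expected cost of the level-$i$ copies in group $t$ is at most $(1+\epsilon)\sum_v w_v\,\mathbb E[\Phi_i(v)]$. The sum is over the clients of $\mathcal C_t$ active at level $i$.*

*Proof* We first condition on all the maps $\pi_k$, which fixes $Z_i$ and $\Phi_i$.

*Main copies.* We claim that the main copy of $j$ has expected unit cost at most $\Phi_i(j)$. This is clear if $x_j>r_{i+1}$. It is also clear if $x_j=p_j$, since the copy's penalty is at most $p_j$.

So assume $x_j=d_j\le r_{i+1}$. Let $k$ be the least element of $K_i$ with $\sigma^k\ge x_j$. Both $b_i(j)$ and $s_j$ lie in $B(j,2\sigma^k)$. If this ball is not split, Lemma 4(3) bounds the expected unit cost by
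$$Z_i(j)\big((1+\epsilon)x_j^q+A\Delta_i^q\big).$$
If it is split, then $p_j\le\sigma^k$ or $j$ is cut at $k$. In both cases the copy's penalty is at most $\sigma^{k+1}\le\sigma^2\max\{x_j,\Delta_i\}$. A split has probability at most $\eta$ by Lemma 3(3). It therefore contributes at most $\epsilon Z_i(j)(x_j^q+\Delta_i^q)$. This proves the claim.

*Spare copies.* Consider a spare copy created at $k$, with client $v$. Then $v$ is a pivot of $\pi_k$ and $p_v>\sigma^k$. We claim that its unit cost, averaged over $H_i$ alone, is at most $\sigma^{2q}\Phi_i(v)$. There are three cases.

1. If $d_v\le\sigma^k$, then $b_i(v)$ and $s_v$ lie in one $(i+1)$-piece by Lemma 3(2). Lemma 4(3) gives the bound $\Phi_i(v)$.
2. If $\sigma^k<x_v\le r_{i+1}$, then $k<k_i^*$. The unit cost is at most $Z_i(v)\sigma^{(k+2)q}\le\sigma^{2q}Z_i(v)x_v^q$.
3. If $x_v>r_{i+1}$, the unit cost is at most $(3\Delta_{i+1})^q=\Phi_i(v)$.

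By Lemma 3(3), the spare copies created at $k$ have expected cost at most
$$2^q\sigma^{2q}\eta\,2^{k-k_i^*}\sum_{j\in\mathcal C_t:\ p_j>\sigma^k}w_j\,\Phi_i(\pi_k(j)).$$
Now remove the conditioning on the maps. Since $\pi_k$ is independent of $b_i$, Lemma 2(2) shows that the last sum has expectation at most $\sum_vw_v\mathbb E[\Phi_i(v)]$. The coefficients in front of it add up, over $k\in K_i$, to at most $2^{q+1}\sigma^{2q}\eta\le\epsilon$. □

**Lemma 7** $\mathbb E[g_t(S)]\le(1+\epsilon)(1+3\epsilon)\,\mathbf{cost}_t(S)$.

*Proof* Fix $\theta$. If $x_v\le r_i$, then $(1+2\epsilon)x_v^q\le3\Delta_i^q$. Hence
$$\Phi_i(v)\le(1+2\epsilon)x_v^q\,\mathbf 1[r_i<x_v\le r_{i+1}]+3^q\Delta_{i+1}^q\mathbf 1[x_v>r_{i+1}]+(A+4)\Delta_i^qZ_i(v).$$
By Lemma 2(2) applied to $b_i$, and trivially for $i=0$,
$$\sum_{v\in\mathcal C_t\text{ active}}w_v\,\mathbb E[Z_i(v)]=\sum_{v\in\mathcal C_t\text{ active}}w_v\mathbf 1[d_v>r_i]=\sum_{v\in\mathcal C_t}w_v\mathbf 1[x_v>r_i].$$
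Adding Lemma 6 over all levels gives
$$\mathbb E[g_t(S)\mid\theta]\le(1+\epsilon)\sum_{v\in\mathcal C_t}w_v\Big((1+2\epsilon)x_v^q+(A+4+3^q)\sum_{i\ge0:\ r_i<x_v}\Delta_i^q\Big).\tag{1}$$
Each integer equals some $\kappa_i$ for at most one of the $N$ values of $\theta$. So the innermost sum in (1) has expectation at most
$$\frac1N\sum_{\kappa\in\mathbb Z:\ \sigma^\kappa<\sigma^mx_v}\sigma^{\kappa q}\le\frac{2\sigma^{mq}x_v^q}{N}\le\frac{\epsilon\,x_v^q}{A+4+3^q}.$$
Substituting this into (1) proves the lemma. □

**The host instance.** Let $\Lambda\ge2$ be a large integer. Multiply the length of every level-$i$ edge by $\Lambda^i$. Turn each level-$i$ copy $(v,w,u)$ into a host client located at the point of $b_i(v)$, with weight $w/\Lambda^{iq}$ and penalty $\Lambda^iu$.

Consider such a client. Let $Y$ be its $i$-piece, and let $d'$ be its distance to $S$ in the host. Every point of an $i$-piece $Y'$ is within $\sum_{k<i}3\Delta_{k+1}\Lambda^k\le6\Delta_L\Lambda^{i-1}$ of $z_{Y'}$. Thus
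$$d'/\Lambda^i\le D_i(v)+\xi,\qquad\text{where }\xi=12\Delta_L/\Lambda .$$
Conversely, suppose that $D_i(v)>0$. Then $Y$ does not meet $S$, so a shortest path to $S$ passes through $z_Y$. From there it either follows the core to some $z_{Y'}$ with $Y'$ meeting $S$, or uses an edge of length $3\Delta_{i+1}\Lambda^i\ge u\Lambda^i$. So in every case $\min\{d'/\Lambda^i,u\}\ge\min\{D_i(v),u\}$.

Let $W'$ be the total weight of all copies. The two bounds and the choice of $A$ give
$$g_t(S)\le\mathbf{cost}'_t(S)\le(1+\epsilon)g_t(S)+A\xi^qW'.\tag{2}$$
Choose $\Lambda$ so that $A\xi^qW'\le\epsilon\min_jw_j$.

If $\mathbf{cost}_t(S)>0$, then $\mathbf{cost}_t(S)\ge\min_jw_j$. In this case (2) and Lemmas 5 and 7 give $\mathbf{cost}_t(S)\le\mathbf{cost}'_t(S)$ and $\mathbb E[\mathbf{cost}'_t(S)]\le(1+16\epsilon)\,\mathbf{cost}_t(S)$. If $\mathbf{cost}_t(S)=0$, every host client of group $t$ sits at an open facility, so $\mathbf{cost}'_t(S)=0$.

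The number of levels is polynomial in the input size, each level has at most $|V|$ blocks, and all numbers have polynomially many bits. Replacing $\epsilon$ by $\epsilon/16$ completes the proof of Theorem 1. □

## 3 Proof of Theorem 2

Run the construction of Section 2. We optimize the objective with $g_t$ in place of $\mathbf{cost}_t$, because $g_t$ can be evaluated with a constant number of labels per vertex.

Let $(S_t^*)$ be an optimal solution, of value $\mathrm{OPT}$. By Lemmas 5 and 7, the differences $g_t(S_t^*)-\mathbf{cost}_t(S_t^*)$ are nonnegative, and their sum has expectation at most $7\epsilon\ell\cdot\mathrm{OPT}$. So with probability at least $1/2$, the optimum $G^*$ of the new objective is at most $(1+14\epsilon\ell)\mathrm{OPT}$. This holds for both the sum and the maximum. By Lemma 5, it remains to approximate $G^*$.

**The labels.** Use the unscaled lengths of Definition 1. Give each facility its own leaf vertex, attached to its point and labeled with its mode. For each group $t$, give each vertex $z_Y$ a *bit*. Also give each vertex of a level-$i$ core a *value* in $\{0,\Delta_i,2\Delta_i,\dots,3\Delta_{i+1}\}$. We impose three conditions for each group.

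1. If a $0$-piece has bit $1$, some facility attached to it serves group $t$.
2. If an $(i+1)$-piece $X$ has bit $1$, some $i$-piece $Y\subseteq X$ has bit $1$.
3. If a vertex of a level-$i$ core has value $y<3\Delta_{i+1}$, then either it is a vertex $z_Y$ with bit $1$, or some core neighbor has value at most $y$ minus the length of the edge between them.

By induction on the level, bit $1$ implies that the piece meets $S_t$. Edge lengths are positive. So by induction on the value, each value is at least the true core distance to a piece meeting $S_t$, truncated at $3\Delta_{i+1}$. The true bits and truncated distances satisfy all three conditions.

The cost of a copy is a nondecreasing function of the value at one vertex $z_Y$. Hence, for fixed modes, the valid labelings give costs at least $g_t(S_t)$, and the true labeling gives equality for all $t$.

**The dynamic program.** Guess a power of two $U$ with $G^*\le U<2G^*$. The objective is built from $n'$ nonnegative terms: one fee per facility, and one cost per vertex and group. Round each term up to a multiple of $\epsilon U/n'$. This increases the objective by at most $\epsilon U\le2\epsilon G^*$, so we may discard totals above $2U$. The case $G^*=0$ is handled by allowing only zero terms.

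Each of the three conditions asks for a witness at a vertex or at one of its neighbors. We therefore use the usual dynamic program for domination on a tree decomposition. A table entry records

– the labels of the vertices in the bag, and which of their conditions already have witnesses;

– the sum of the mode vectors of the forgotten facilities, and which groups they serve;

– the rounded total fee and the $\ell$ rounded group costs of the forgotten vertices.

It stores the least total weight of a consistent partial solution. A vertex is forgotten only when all its conditions have witnesses, and its contributions are added at that moment. At a join node, labels must agree, flags are combined by "or", and totals are added.

At the root we take the best entry that serves every group, meets the bounds on the vector, and has weight at most $W$. Weights and vectors are never rounded, so the solution is feasible.

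The decomposition can be chosen so that each bag has at most one facility leaf. Every other vertex has a constant number of labels. The remaining indices take at most $(|\mathcal F|+1)^T2^\ell(2n'/\epsilon+1)^{\ell+1}$ values. Thus the degree of the running time does not depend on $\epsilon$. Trying all $U$ and rescaling $\epsilon$ proves Theorem 2. □

## 4 Local search on trees, and general graphs

We close with two observations on the scope of these results.

First, the local search schemes of [11,21] do not extend to red-blue median on trees. A similar failure for non-uniform facility location is noted in [13]. Take two stars with $n$ leaves each, with edges of length $2$ in the first and $1$ in the second. Join their centers by an edge of length $4$. Put a red facility at each center, and put a blue facility and a unit client at each leaf. Let $k_r=1$ and $k_b=n$.

Opening the second center and the leaves of the first star costs $n$. Opening the first center and the leaves of the second star costs $2n$. From the latter solution, moving $s\le n/2$ blue facilities leaves the cost at $2n$. Moving the red facility as well makes it at least $4(n-s)\ge2n$. So for every constant swap size the locality gap is at least $2$.

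Second, Theorem 1 does not extend to all graphs unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Prize-collecting $k$-median can be solved exactly in polynomial time on graphs of bounded treewidth, by labeling each bag vertex with its nearest open facility. An extension would thus give a randomized PTAS for metric $k$-median, which is APX-hard [19,26]. Under this assumption, Theorem 1 holds for a minor-closed class of graphs exactly when the class excludes some graph.
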